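# Smooth Concept Classes and Their Embeddings into Geometric Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compression schemes for semialgebraic ("geometric") concept classes were first obtained by reduction to halfspaces. Model theory later gave schemes for classes defined with exponentials and analytic functions. We ask whether these classes are combinatorially new, or are geometric classes under another encoding. We prove a rigidity theorem that answers this question locally for every smooth concept class. Suppose that all finite subclasses are Boolean combinations of boundedly many halfspace classes of dimension $r$, under arbitrary encodings of points and concepts. Then, near a generic boundary point, the class is a single halfspace class of dimension $r$ with smooth feature maps. It follows that the scaled translates of a region with analytic boundary embed into a geometric class only if that boundary is algebraic. In particular, a sigmoid network with two inputs and two hidden units embeds into no geometric class.

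**Keywords:** Embeddings of Concept Classes, O-minimal Structures, Sign-Rank, Neural Networks.

## 1. Introduction

One concept class embeds into another if its points and concepts can be renamed as points and concepts of the other without changing any label. Upper bounds on VC-dimension and on compression size pass from the second class to the first. Ben-David and Litman (1998) used embeddings to study compression, and obtained schemes for all classes defined by polynomial inequalities.

The renaming need not be continuous or measurable, and it may be chosen anew for each finite subclass. It is therefore hard to prove that a given class of small VC-dimension has no embedding into a semialgebraic class.

### 1.1. The View from Model Theory

Johnson and Laskowski (2010) and Livni and Simon (2013) obtained compression schemes for classes defined with exponentials and restricted analytic functions. Livni and Simon present their Corollary 25 as a generalization of the result of Ben-David and Litman, with sigmoid networks as the main application.

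Transcendental formulas need not produce new combinatorics, however. The relation $e^{x_1-y_1}+e^{x_2-y_2}<1$ becomes a halfspace relation after a change of variables on each side. To our knowledge, it was not known whether any class covered by that corollary fails to embed into a semialgebraic class.

### 1.2. Our Main Result

Consider the concepts $\{x: f(x,y)>0\}$, where $f$ is smooth. The obvious way to embed them into halfspaces is an identity
$$\varphi(x,y)f(x,y)=\sum_{i=1}^r a_i(x)b_i(y),\qquad \varphi>0 .$$
We prove that, locally and generically, there is no other way. If each finite subclass is a Boolean combination of a bounded number of $r$-dimensional halfspace classes, then such an identity holds near every point of a dense open subset of $\{f=0\}$. The functions $a_i,b_i$ are smooth, and the number $r$ is the same.

This turns the embedding problem into a question of calculus. For instance, a sigmoid network with two inputs and two hidden units cannot be simulated by any fixed ReLU architecture, however its inputs and weights are re-encoded. The $\ell_\alpha$-discs in the plane embed into a semialgebraic class exactly when $\alpha$ is rational.

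### 1.3. Related Work

All classes of finite VC-dimension are now known to have compression schemes (Moran and Yehudayoff, 2016). The schemes can be made definable (Eshel and Kaplan, 2021), or of nearly quadratic size (Cai et al., 2026). Our question concerns the classes themselves, and these results do not answer it.

Embeddings into a single halfspace class are measured by sign-rank. Counting gives non-explicit classes of bounded VC-dimension and unbounded sign-rank (Ben-David et al., 2002; Alon et al., 2016). Explicit lower bounds come from the method of Forster (2002), or from the large monochromatic rectangles in semialgebraic relations (Alon et al., 2005). Neither gives an unbounded lower bound when such rectangles always exist (Hatami et al., 2022), and o-minimal relations have them too (Basu, 2010). Topological lower bounds are known for partial matrices (Hatami et al., 2023; Frick et al., 2026).

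Our problem also requires handling Boolean combinations, which can increase sign-rank greatly (Bun and Juvekar, 2026). Walsberg (2026) studies a more restrictive kind of embedding between structures, in which tuples are encoded one coordinate at a time.

Two ideas in our proof have clear precedents. Normalizing a representation by a linear map goes back to Forster, although our normalization is different. Passing from generic continuity to continuity and then to smoothness is the usual strategy for functional equations (Járai, 2005).

### 1.4. Structure of the Paper

Section 2 places the problem in its model-theoretic setting. Section 3 collects definitions and tools. Section 4 proves the main result, Theorem 13. Section 5 gives applications, and Section 6 discusses what remains open. Three proofs are deferred to the appendix.

## 2. O-minimal Structures and the Embedding Problem

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. The real field itself is o-minimal, and its definable sets are the semialgebraic sets.

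The structure $\mathbb R_{\mathrm{an,exp}}$ adds the exponential and all restricted analytic functions. It is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994). In particular, each definable function is analytic on finitely many connected open sets that cover its domain up to a nowhere dense set.

A definable relation $R(x,y)$ gives the concept class whose members are the sets $\{x:R(x,y)\}$.

**Question 1** *Which concept classes definable in $\mathbb R_{\mathrm{an,exp}}$ embed into semialgebraic classes?*

Sections 3 and 4 use no model theory.

## 3. Preliminaries and Notations

### 3.1. Embeddings and Sign Representations

We write a concept class on $X$ as $\{C_y:y\in Y\}$ and identify each concept with its indicator function.

**Definition 2 (Geometric class)** *A class is geometric if there is a semialgebraic relation $R$ with the following property. For all finite $X_0\subseteq X$ and $Y_0\subseteq Y$ there are maps $\pi$ on $X_0$ and $\pi'$ on $Y_0$ such that $x\in C_y\iff R(\pi(x),\pi'(y))$.*

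Thus we use the word for semialgebraic classes up to embedding.

**Definition 3 (Representable class)** *A class is $r$-representable if there is an $m$ with the following property. For all finite $X_0\subseteq X$ and $Y_0\subseteq Y$ there are maps $u^i:X_0\to\mathbb R^r$ and $v^i:Y_0\to\mathbb R^r$, for $i\le m$, such that all numbers $\langle u^i(x),v^i(y)\rangle$ are nonzero and $C_y(x)$ is a function of their $m$ signs.*

**Lemma 4** *Every geometric class is $r$-representable for some $r\ge2$.*

**Proof** The relation $R$ is determined by the signs of finitely many polynomials $P$. On a finite set, for small $\epsilon>0$, the values $P\pm\epsilon$ are nonzero and their signs determine the sign of $P$. Each of $P\pm\epsilon$ is the inner product of a vector of monomials in $\pi(x)$ with a vector depending on $\pi'(y)$. ■

### 3.2. Smooth Classes and Curvature

Throughout, smooth means $C^\infty$.

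**Definition 5 (Smooth class)** *Let $X\subseteq\mathbb R^p$ and $Y\subseteq\mathbb R^q$ be open. Let $f:X\times Y\to\mathbb R$ be smooth, with $d_xf\ne0$ and $d_yf\ne0$ on $Z=\{f=0\}$. A class is defined by $f$ if $x\in C_y$ whenever $f(x,y)>0$, and $x\notin C_y$ whenever $f(x,y)<0$.*

We write
$$Z_x=\{y:(x,y)\in Z\},\qquad Z^y=\{x:(x,y)\in Z\},\qquad Z_U=\bigcup_{x\in U}Z_x .$$
Both projections of $Z$ are submersions. Hence $Z_U$ is open when $U$ is open. Also, if $y\in Z_x$ and $x'$ is near $x$, then $Z_{x'}$ has points near $y$. The same holds with the two sides exchanged.

**Definition 6 (Linear point)** *A point of $Z$ is $r$-linear if, near it, $\langle a(x),b(y)\rangle=\varphi(x,y) f(x,y)$ for smooth maps $a,b$ into $\mathbb R^r$ and a smooth function $\varphi>0$.*

It suffices that $\langle a,b\rangle$ vanish on $Z$ near the point and have nonzero differential there. It is then a nonvanishing smooth multiple of $f$, and we may replace $a$ by $-a$.

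**Definition 7 (Curvature)** *$Z$ is curved at $(x,y)$ if the bilinear form $d_xd_yf$ is not identically zero on $T_xZ^y\times T_yZ_x$.*

Equivalently, the map $y'\mapsto T_xZ^{y'}$ on $Z_x$ has nonzero derivative at $y$. In words, the boundaries passing through $x$ do not all have the same tangent hyperplane. The condition is open, and it is symmetric in the two sides. The next lemma is proved in Appendix A.1.

**Lemma 8** *If $Z$ is nowhere curved on an open subset, then all points of that subset are $2$-linear. If $f$ is analytic, the maps $a,b$ can be taken analytic.*

A set is *comeager* if it contains a countable intersection of dense open sets. It is important that the following lemma holds for every $y_0$.

**Lemma 9** *Let $Z$ be curved everywhere, let $G\subseteq Y$ be comeager, and let $y_0\in Y$. The points $x\in Z^{y_0}$ for which $G\cap Z_x$ is dense in $Z_x$ are dense in $Z^{y_0}$.*

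**Proof** Consider the manifold $P=\{(x,y)\in Z:x\in Z^{y_0}\}$. Its projection to $Y$ is a submersion wherever $T_xZ^y\ne T_xZ^{y_0}$. By curvature, this holds on a dense open subset of $P$. So the preimage of $G$ is comeager in $P$.

Apply the Kuratowski–Ulam theorem in countably many product charts of the submersion $P\to Z^{y_0}$. It shows that $G\cap Z_x$ is comeager in $Z_x$ for a comeager set of $x\in Z^{y_0}$. ■

### 3.3. Clusters and Direction Fields

Fix a nonprincipal ultrafilter on $\mathbb N$. Limits in $N$, and the words "almost all $N$", refer to it. For a sequence $A=(A_N)$ of finite subsets of a metric space, let
$$\lim A=\{z:\operatorname{dist}(z,A_N)\to0\}.$$
This set is closed. Fix increasing finite sets $X_N\subseteq X$ and $Y_N\subseteq Y$ with dense unions.

**Definition 10 (Cluster)** *A cluster is a sequence $B=(B_N)$ with $B_N\subseteq Y_N$. A point $x$ crosses $B$ if $Z_x$ meets the interior of $\lim B$.*

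The points crossing a given cluster form an open set.

**Definition 11 (Direction field)** *A direction field is a closed set $D\subseteq Y\times\mathbb S^{r-1}$, with fibers $D(y)$. A point $y$ is good if, for every $e\in D(y)$ and $\epsilon>0$, the fiber $D(y')$ contains a vector within $\epsilon$ of $e$ for all $y'$ near $y$. A point $x$ is regular if the good points are dense in $Z_x$. We put*
$$W_D(x)=\operatorname{span}\{e : e\in D(y)\text{ for some good }y\in Z_x\}.$$

The good points are comeager (Fort, 1951). To see this, let $Q$ range over the closures of a countable base of balls of the sphere. Each set $\{y:D(y)\cap Q\neq\emptyset\}$ is closed, and a point lying on none of their boundaries is good. So, when $Z$ is curved everywhere, Lemma 9 shows that regular points are dense in every $Z^y$.

We call a subspace-valued function *lower semicontinuous* if each vector in its value at a point is approximated by vectors in its values at all nearby points. Its dimension is then lower semicontinuous, and hence locally constant on a dense open set. The function is continuous wherever its dimension is locally constant.

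### 3.4. The Smoothing Theorem

Let $H^t$ denote the $L^2$ Sobolev space of order $t$.

**Theorem 12 (Hörmander)** *Let $Z$ be curved everywhere and let $\chi\in C_c^\infty(X\times Y)$. For every $t\ge0$, the operator*
$$\phi\mapsto\int_{Z_x}\chi(x,y)\,\phi(y)\,dS(y),$$
*where $dS$ is surface measure, maps $H^t(\mathbb R^q)$ into $H^{t+1/2}(\mathbb R^p)$. The same holds with the two sides exchanged.*

This is a case of Hörmander (1971, Theorem 4.3.2). The operator is a Fourier integral operator of order $\frac12-\frac{p+q}4$ associated with the conormal bundle of $Z$. Curvature says that the projections of this bundle to $T^*X$ and $T^*Y$ have ranks at least $p+2$ and $q+2$.

We also use the Moser estimate (Taylor, 1996, Chapter 13). If $M$ is a continuous vector-valued function in $H^t_{\rm loc}$, with $t\geq 0$, and $\Phi$ is smooth near its range, then $\Phi(M)\in H^t_{\rm loc}$.

## 4. Main Result

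**Theorem 13** *Let $r\ge2$. If a smooth class defined by $f$ is $r$-representable, then the $r$-linear points form a dense open subset of $Z$. If $f$ is analytic, the same holds with analytic feature maps $a,b$.*

Conversely, near an $r$-linear point the relation $f>0$ embeds into a single halfspace class of dimension $r$.

**Idea of proof** We look for $r$ clusters, all crossed by one point $x$, whose vectors lie near $r$ different basis vectors after a linear change of coordinates. No linear functional changes sign on all these clusters, yet the label of $x$ changes on each of them.

Suppose that only $s<r$ such clusters can be found. We choose an $s$-dimensional subspace that best approximates their vectors, and magnify the deviations from it as much as possible. In the limit, the concepts whose boundaries pass through $x$ span an $s$-dimensional space $W(x)$. Curvature forces $W$ to be smooth. If $W$ varies, it supplies the feature maps. If $W$ is constant, we could have magnified further.

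Lemma 14 is the smoothness step, and Lemma 15 constructs the clusters. Both use the following hypothesis.

**(H)** *$X$ and $Y$ are bounded, $Z$ is curved everywhere, and $Z$ has no $r$-linear point.*

**Lemma 14** *Assume (H). Let $D$ be a direction field and let $U\subseteq X$ be a nonempty open set. Suppose that $\dim W_D(x)=s\geq1$ at every regular $x\in U$. Then $W_D$ is constant on the regular points of some ball in $U$.*

**Proof** Write $W=W_D$, and let $X^\circ$ be the set of regular points of $U$. It is dense in $Z^y\cap U$ for every $y$. No $x\in U$ has $Z_x=\emptyset$, since such a point would be regular with $W(x)=0$. So $X^\circ$ is also dense in $U$.

*Step 1: $W$ is continuous on $X^\circ$.* Let $x\in X^\circ$. Take a basis $e_1,\dots,e_s$ of $W(x)$ with $e_j\in D(y_j)$ and $y_j\in Z_x$ good. If $x'\in X^\circ$ is near $x$, then $Z_{x'}$ contains good points near each $y_j$. Their fibers contain vectors near $e_j$, and these vectors span $W(x')$.

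*Step 2: passing to open sets.* For $y\in Z_U$ put
$$V(y)=\bigcap_{x\in X^\circ\cap Z^y}W(x).$$
If $y$ is good, then $D(y)\subseteq V(y)$.

The function $V^\perp$ is lower semicontinuous. Indeed, if $x\in X^\circ\cap Z^y$ and $y'$ is near $y$, then $Z^{y'}$ contains points of $X^\circ$ near $x$, and Step 1 applies. So there is a dense open set $Y_1\subseteq Z_U$ on which $V$ is continuous and has locally constant dimension.

For $x\in U$ put
$$W_1(x)=\sum_{y\in Z_x\cap Y_1}V(y).\tag{1}$$
This function is lower semicontinuous, and $W_1\subseteq W$ on the dense set $X^\circ$. Hence $\dim W_1\le s$ throughout $U$. The set $X_1=\{x\in U:\dim W_1(x)=s\}$ is open, and $W_1$ is continuous on it.

Let $X^{\circ\circ}\subseteq X^\circ$ consist of those $x$ for which the good points of $Y_1$ are dense in $Z_x$. The set $Z_U\setminus Y_1$ is nowhere dense, so Lemma 9 shows that $X^{\circ\circ}$ is dense in every $Z^y\cap U$.

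For $x\in X^{\circ\circ}$, the basis in Step 1 can be approximated by vectors over good points of $Z_x\cap Y_1$. Therefore $W_1(x)=W(x)$ and $x\in X_1$. By Step 1, replacing $X^\circ$ by $X^{\circ\circ}$ in the definition of $V$ changes nothing. Together with (1), this gives
$$V(y)^\perp=\sum_{x\in Z^y\cap X_1}W_1(x)^\perp\qquad(y\in Y_1).\tag{2}$$

*Step 3: $W_1$ and $V$ are smooth on $X_1$ and $Y_1$.* Write $P_E$ for the orthogonal projection onto a subspace $E$. Suppose that $P_V\in H^t_{\rm loc}(Y_1)$. This holds for $t=0$.

Given $x_0\in X_1$, choose finitely many $y_j\in Z_{x_0}\cap Y_1$ with $W_1(x_0)=\sum_jV(y_j)$. Choose $\chi\ge0$ in $C_c^\infty(X_1\times Y_1)$ that is positive at each $(x_0,y_j)$, and put
$$M(x)=\int_{Z_x}\chi(x,y)P_{V(y)}\,dS(y).$$
The matrix $M$ is continuous and positive semidefinite. Its range is contained in $W_1(x)$, with equality at $x_0$ and hence near $x_0$.

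Near $x_0$, therefore, $P_{W_1}$ is the spectral projection of $M$ onto the eigenvalues above a fixed positive threshold. This projection is a smooth function of the matrix near $M(x_0)$. Theorem 12 and the Moser estimate give $P_{W_1}\in H^{t+1/2}_{\rm loc}(X_1)$.

The same argument applied to (2) gives $P_V\in H^{t+1}_{\rm loc}(Y_1)$. By induction and Sobolev embedding, both functions are smooth.

*Step 4: $W_1$ is locally constant.* Otherwise, some smooth local section $a$ of $W_1^\perp$ has, at some $x_0\in X_1$, a partial derivative that is not orthogonal to $W_1(x_0)$. By (1), this derivative is not orthogonal to some $b_0\in V(y_0)$ with $y_0\in Z_{x_0}\cap Y_1$.

Extend $b_0$ to a smooth local section $b$ of $V$. Then $\langle a(x),b(y)\rangle$ vanishes on $Z$ near $(x_0,y_0)$ and has nonzero differential there. This contradicts (H).

Since $W=W_1$ on $X^\circ\cap X_1$, any ball in $X_1$ has the required property. ■

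**Lemma 15 (Splitting)** *Assume (H). Let $v_N:Y_N\to\mathbb R^r\setminus\{0\}$ take linearly independent values at any $r$ distinct points. Let $B$ be a cluster, and let $O$ be a nonempty open set of points crossing $B$. Then there are clusters $B^1,\dots,B^r$, with $B^j_N\subseteq B_N$, such that:*

1. *some point of $O$ crosses all of them;*
2. *for every $N$ and every $u\ne0$, the sign of $\langle u,v_N(y)\rangle$ is constant on one of the sets $B_N^j$.*

**Proof** For a sequence $g=(g_N)$ of invertible matrices, consider the direction field
$$D_g=\lim\Big\{\Big(y,\frac{g_Nv_N(y)}{|g_Nv_N(y)|}\Big):y\in B_N\Big\}.$$
Its fibers over $\lim B$ are nonempty. Let $s$ be the maximum of $\dim W_{D_g}(x)$ over all $g$ and all $x\in O$. Since $O$ contains regular points, $s\ge1$.

Fix $g$ and $x_0$ attaining the maximum. Composing $g$ with a fixed matrix, we may assume that the standard basis vectors $e_1,\dots,e_s$ occur over good points of $Z_{x_0}$. Replace $v_N$ by $g_Nv_N$, which affects neither the hypothesis nor the conclusion. For $j\le s$ put
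$$B^j_N=\Big\{y\in B_N:\Big|\frac{v_N(y)}{|v_N(y)|}-e_j\Big|<\frac1{4r}\Big\}.$$
By the definition of a good point, $x_0$ crosses every $B^j$.

If $s=r$, we are done. Every $u\ne0$ has a coordinate with $|u_j|\ge|u|/\sqrt r$, and the sign is constant on the corresponding $B^j_N$.

Suppose from now on that $s<r$. Choose an open ball $U\subseteq O$ around $x_0$ whose points cross every $B^j$. Put
$$\Omega_j=Z_U\cap\operatorname{int}\lim B^j .$$
Write $v=(v',v'')\in\mathbb R^s\times\mathbb R^{r-s}$. On $B_N^j$, the vector $v'_N/|v'_N|$ lies within $1/(2r)$ of $e_j$. Any $s$ vectors lying within $1/(2r)$ of $e_1,\dots,e_s$, respectively, are independent.

For a linear map $L:\mathbb R^s\to\mathbb R^{r-s}$ and $\lambda>0$, put
$$A^j_N(L,\lambda)=\{y\in B_N^j:|v_N''(y)-Lv_N'(y)|\le\lambda|v_N'(y)|\}.$$

**Claim.** *Suppose that some point of $U$ crosses all the clusters $(A^j_N(L_N,\lambda_N))_N$. Then there are linear maps $\tilde L_N$ and a comeager set $G\subseteq Y$ such that, for each $j$,*
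$$G\cap\Omega_j\cap\lim\big(B^j_N\setminus A_N^j(\tilde L_N,\lambda_N/2)\big)=\emptyset.\tag{3}$$

*Proof of the claim.* Let $D$ be the direction field given by the matrices
$$v\mapsto\big(v',\,(v''-L_Nv')/\lambda_N\big),$$
and let $G$ be its set of good points. By maximality, $\dim W_D\le s$ on $U$.

Let $x\in U$ be regular and cross all the given clusters. For each $j$, the set $Z_x$ contains a good point in the limit of the $j$-th cluster. That cluster contributes a vector of $D$ over this point. Its first block is nonzero and has direction within $1/(2r)$ of $e_j$. Hence $W_D(x)$ has dimension $s$ and is a graph over $\mathbb R^s$.

By Lemma 14, there is a linear map $L'$ such that $W_D$ equals the graph $W_0$ of $L'$ at the regular points of some ball in $U$.

Call an open set $U'\subseteq U$ *clean* if $D(y)\subseteq W_0$ for every good $y\in Z_{U'}$. The ball just found is clean, because every $Z^y$ that meets it does so at a regular point. Let $U^*$ be the union of all clean sets. It is clean, and we show that $U^*=U$.

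If not, there is an open ball $U'\subseteq U^*$ with a boundary point $x\in U\setminus U^*$. For each $j$, the set $Z_x\cap\Omega_j$ is nonempty and open in $Z_x$. By curvature, it contains a point $y$ for which $Z^y$ is not tangent to $\partial U'$ at $x$. This $Z^y$ meets $U'$. So $x$ belongs to the open set
$$U''=\{x''\in U: Z_{x''}\text{ meets }\Omega_j\cap Z_{U'}\text{ for every }j\}.$$

We check that $U''$ is clean, which contradicts $x\notin U^*$. Let $y\in Z_{U''}$ be good. Choose a regular $x''\in Z^y\cap U''$, and then good points $y_j\in Z_{x''}\cap\Omega_j\cap Z_{U'}$.

The cluster $B^j$ contributes a unit vector to $D(y_j)$. This vector lies in the graph $W_0$, so its first block is nonzero. The direction of that block is within $1/(2r)$ of $e_j$. These $s$ vectors therefore span $W_0$. As $\dim W_D(x'')\le s$, we get $D(y)\subseteq W_D(x'')=W_0$.

Thus $U$ is clean. Put $\tilde L_N=L_N+\lambda_NL'$. A point in the intersection (3) would carry a unit vector $(e',e'')$ of $D$ with $|e''-L'e'|\ge|e'|/2$. No such vector lies in $W_0$. This proves the claim.

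We now choose $\lambda_N$ nearly minimal. Say that a set is *$\rho$-dense in* $\Omega_j$ if it comes within $\rho$ of every point of $\Omega_j$. Fix $\rho_0>0$ so small that every set $\rho_0$-dense in $\Omega_1$ has at least $r$ points. Call $\lambda>0$ *$N$-admissible* if there are $L$ and $\rho\in(0,\rho_0]$ such that:

* **(i)** each $A_N^j(L,\lambda)$ is $\rho$-dense in $\Omega_j$;
* **(ii)** there are $x$ and $y_1,\dots,y_s\in Z_x$ with $\operatorname{Ball}(x,\rho)\subseteq U$, with $\operatorname{Ball}(y_j,\rho)\subseteq\Omega_j$, and with $B^j_N\cap \operatorname{Ball}(y_j,\rho)\subseteq A^j_N(L,\lambda)$.

The sets $\Omega_j$ are bounded and contained in $\lim B^j$. So, for almost all $N$, every sufficiently large $\lambda$ is $N$-admissible.

For each such $N$, the infimum of the admissible numbers is positive. Indeed, by (i), an admissible $\lambda$ is at least
$$\inf_L\max_{y\in T}\frac{|v_N''(y)-Lv'_N(y)|}{|v_N'(y)|}$$
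for one of the finitely many $r$-element sets $T\subseteq B^1_N$. This quantity is the distance from a vector to a linear subspace. It is nonzero, because $r$ independent vectors cannot lie in a graph of dimension $s<r$.

Choose an admissible $\lambda_N$ smaller than twice the infimum, with witnesses $L_N$ and $\rho_N$. For the remaining $N$, choose these data arbitrarily. The hypothesis of the claim holds in both of the following cases.

* If $\rho_N\to0$, then (i) gives $\Omega_j\subseteq\lim A^j_N(L_N,\lambda_N)$. So $x_0$ crosses all these clusters.
* If $\rho_N\to\rho>0$, the points in (ii) converge to some $x\in U$ and $y_j\in Z_x$. The limit of the $j$-th cluster contains $\operatorname{Ball}(y_j,\rho)$. So $x$ crosses all these clusters.

Take $\tilde L_N$ and $G$ from the claim. By Lemma 9, there are $x\in U$ and $y_j\in Z_x\cap\Omega_j\cap G$. By (3), these points witness (ii) for $(\tilde L_N,\lambda_N/2)$, with some fixed $\rho\le\rho_0$, for almost all $N$.

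Also by (3), the closed set $\lim A^j_N(\tilde L_N,\lambda_N/2)$ contains $G\cap\Omega_j$, and hence all of $\Omega_j$. So (i) holds with the same $\rho$ for almost all $N$. Thus $\lambda_N/2$ is admissible for almost all $N$, contrary to the choice of $\lambda_N$. ■

The analytic case needs one more lemma, proved in Appendix A.2.

**Lemma 16** *If $f$ is analytic and $r\geq 2$, every neighborhood of an $r$-linear point contains a point that is $r$-linear with analytic $a,b$.*

**Proof of Theorem 13** The $r$-linear points clearly form an open set. Suppose that they miss a nonempty open subset of $Z$. By Lemma 8, this subset contains a curved point. Shrinking $X$ and $Y$ around it, we may assume (H), with $Z\neq\emptyset$.

Take representations $u^i_N,v^i_N$, for $i\le m$, on $X_N\times Y_N$. The inner products are nonzero and finite in number. So we may perturb each $v_N^i$, without changing any sign, until it takes independent values at any $r$ distinct points.

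For $i=0,\dots,m$ we construct a finite family $\mathcal F_i$ of clusters with two properties:

* some point crosses all members of $\mathcal F_i$;
* for each $N$ and $x\in X_N$ there is $B\in\mathcal F_i$ such that, for every $k\le i$, the sign of $\langle u^k_N(x),v^k_N(y)\rangle$ is constant for $y\in B_N$.

Let $\mathcal F_0$ consist of the cluster $(Y_N)$. To obtain $\mathcal F_{i+1}$, apply Lemma 15 with $v_N^{i+1}$ to the members of $\mathcal F_i$ in turn. At each application, let $O$ be the set of points crossing all members of $\mathcal F_i$ and all subclusters produced so far. The resulting subclusters form $\mathcal F_{i+1}$.

Let $x$ cross all members of $\mathcal F_m$, and choose $x_N\in X_N$ with $x_N\to x$. For each $B\in\mathcal F_m$, the interior of $\lim B$ meets $Z_x$. It therefore contains points where $f(x,\cdot)$ is positive and points where it is negative.

So, for almost all $N$, the label $C_y(x_N)$ is nonconstant on $B_N$ for every $B\in\mathcal F_m$. But on one of these sets all $m$ signs are constant, and the signs determine the label. This is a contradiction.

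The analytic statement follows from Lemma 16. ■

**Corollary 17** *Let $S\subseteq\mathbb R^n$ and let $\Gamma$ be a connected analytic hypersurface. Suppose that, near some point of $\Gamma$, the set $S$ contains one side of $\Gamma$ and misses the other. If the class $\{\lambda S+d:\lambda>0,\ d\in\mathbb R^n\}$ is geometric, then a nonzero polynomial vanishes on $\Gamma$.*

**Proof** Let $\psi$ be a local analytic equation for $\Gamma$ that has nonzero gradient and is positive on the side of $S$. Locally, the class is defined by $f=\psi((x-d)/\lambda)$. Lemma 4 and Theorem 13 give a linear point with analytic maps $a,b$. After translating $S$ and applying a homothety to the domain, we may assume that this point is $x=0$, $(\lambda,d)=(1,0)$.

Replace the components of $a$ by a basis $a_1,\dots,a_k$ of their span, and change $b$ accordingly. Choose the basis adapted to the filtration by order of vanishing at $0$. The lowest-order homogeneous parts $P_1,\dots,P_k$ are then linearly independent polynomials.

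For $\lambda$ near $1$ we have $b(\lambda,0)\ne0$, and $\langle a(\lambda w),b(\lambda,0)\rangle=0$ for all $w\in\Gamma$ near $0$. Hence, for any $w^1,\dots,w^k\in\Gamma$ near $0$,
$$\det\big(a_i(\lambda w^j)\big)_{i,j}=0 .$$
By analyticity, this holds for all $\lambda\in(0,1]$. Divide by $\lambda^{\sum_i\deg P_i}$ and let $\lambda\to0$. We get $\det(P_i(w^j))_{i,j}=0$.

So a nontrivial combination of the $P_i$ vanishes on $\Gamma$ near $0$. Since $\Gamma$ is connected and analytic, it vanishes on all of $\Gamma$. ■

## 5. Applications and Examples

We first return to Question 1. The following corollary is proved in Appendix A.3.

**Corollary 18** *Let $\mathcal R$ be an expansion of the real field by sets definable in $\mathbb R_{\rm an,exp}$. All concept classes definable in $\mathcal R$ are geometric if and only if all sets definable in $\mathcal R$ are semialgebraic.*

**Example 1 (Application to neural networks)** *Let $\sigma(t)=1/(1+e^{-t})$. The class of sets*
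$$\{x\in\mathbb R^2:\ \sigma(\ell_1(x))-2\sigma(\ell_2(x))>0\},\qquad \ell_1,\ell_2\text{ affine},$$
*is not geometric.*

This class contains all scaled translates of $S=\{w:\sigma(w_1)>2\sigma(w_2)\}$. The boundary of $S$ is the graph $w_2=-\log(1+2e^{-w_1})$. This function is nonzero and decays exponentially as $w_1\to\infty$, so it is not algebraic. Corollary 17 applies.

A fixed ReLU architecture is semialgebraic in its inputs and weights. So no such architecture contains embedded copies of all finite subclasses of this network.

The example is minimal in both the number of hidden units and the number of inputs. One hidden unit gives halfspaces. With one input, o-minimality makes every concept a union of boundedly many intervals, and such classes are geometric.

Scaling is also needed. The translates of $S$ alone are the sets $\{x: e^{d_2}e^{-x_2}-2e^{d_1}e^{-x_1}-1>0\}$, which form a halfspace class of dimension three.

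**Example 2 (Discs)** *For real $\alpha\ge1$, the class of $\ell_\alpha$-discs in the plane is geometric if and only if $\alpha$ is rational.*

For rational $\alpha$ the class is semialgebraic. Conversely, if the class is geometric, Corollary 17 shows that $1-(1-t^\alpha)^{1/\alpha}$ is algebraic on $(0,1)$. This function is asymptotic to $t^\alpha/\alpha$ at $0$, so its Puiseux expansion forces $\alpha$ to be rational.

**Example 3 (Degree cannot be traded for Boolean operations)** *Let $k\ge12$. For almost every polynomial $h$ of degree at most $k$ in three variables, the planar two-parameter class defined by $y_2-h(x_1,x_2,y_1)$ is not $r$-representable for any $2\le r\le k/6$.*

Restrict the class to a box on which $d_xh\neq0$. If it is $r$-representable, Theorem 13 gives an $r$-linear point. By implicit differentiation, $h$ is then a smooth function of that point and of the Taylor polynomials of degree $k$ of $a$ and $b$. The number of these parameters is
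$$4+2r\binom{k+2}2<\binom{k+3}3 .$$
So such polynomials $h$ form a null set.

Expanding in powers of $y_1$ gives a single halfspace class of dimension $k+2$. The bound is therefore tight up to a constant factor, and it holds however many halfspaces are combined.

## 6. Discussion

The compression theorem of Livni and Simon covers strictly more classes than that of Ben-David and Litman, even up to embedding. The difference already appears in a sigmoid network with two hidden units.

Theorem 13 has two limitations. It describes a class only near generic boundary points, and so does not decide when local embeddings can be combined into a global one. Its proof also passes to a limit, and gives no rate at which the dimension must grow with the size of the finite subclass. Finding this rate for Example 1 is a natural next problem.

The proof uses the linear structure of the target in an essential way. It would be interesting to know whether a similar rigidity holds for every o-minimal target. For example, do the scaled translates of the region under an arc of the sine curve embed into a class definable with exponentials alone?

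## Appendix A.

### A.1. A proof of Lemma 8

Near the given point, write $y=(\tau,z)$ with $z\in\mathbb R$, so that $Z$ is the graph $z=h(x,\tau)$ over a product of balls. We have $d_xh\neq0$. The absence of curvature says that $\ker d_xh(x,\tau)$ does not depend on $\tau$.

Let $\tau_0$ be the value of $\tau$ at the given point, and take $a_0(x)=h(x,\tau_0)$ as a local coordinate. Then $h(x,\tau)=H(a_0(x),\tau)$, where $H$ has nonzero derivative in its first argument. Solving for that argument writes $Z$ as $a_0(x)=b_0(y)$.

Take $a=(a_0,1)$ and $b=(1,-b_0)$. Every step preserves analyticity. ■

### A.2. A proof of Lemma 16

Let $\langle a,b\rangle=\varphi f$ on the given neighborhood. By Lemma 8, we may assume that it contains a curved point, and shrink it so that $Z$ is curved everywhere.

For $(x,y)\in Z$, let $E_k(x,y)$ be the span of the derivatives of order at most $k$, at $x$, of the restriction of $a$ to $Z^y$. These spaces increase with $k$ and are orthogonal to $b(y)$. Pass to smaller boxes $X,Y$ on which $E_0,\dots,E_{r+1}$ have constant dimensions and every $Z^y$ is nonempty and connected.

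Then $E_k=E_{k+1}$ for some $k\le r$. This bundle is closed under differentiation along $Z^y$, so it depends only on $y$. Let $V(y)$ be its orthogonal complement. Then $V$ is continuous, $b(y)\in V(y)$, and $a(x)\perp V(y)$ for $x\in Z^y$.

The restriction of $V$ to each $Z_x$ is analytic. Indeed, by the chain rule, the vectors spanning $E_k(x,y)$ are combinations of the derivatives of $a$ at the fixed point $x$, with coefficients analytic in $y$.

Put $W(x)=\sum_{y\in Z_x}V(y)$, so that $a(x)\perp W(x)$. Choose $x_0$ at which $\dim W$ is maximal, and write $W(x_0)=\sum_jV(y_j)$ with finitely many $y_j\in Z_{x_0}$. By curvature, there are $x_j\in Z^{y_j}$ such that $Z_{x_j}$ and $Z_{x_0}$ are transversal at $y_j$.

The implicit function theorem gives analytic maps $x\mapsto y_j(x)\in Z_x\cap Z_{x_j}$ with $y_j(x_0)=y_j$. By maximality of the dimension, $W(x)=\sum_jV(y_j(x))$ on a ball $U$ around $x_0$. Each $y_j(x)$ stays in the fixed hypersurface $Z_{x_j}$, so $W$ is analytic on $U$.

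For $y\in Z_U$, let $V'(y)=\bigcap_{x\in Z^y\cap U}W(x)$. It contains $b(y)$. Choose $y_*$ at which $\dim V'$ is minimal. Near $y_*$, the space $V'(y)$ has constant dimension and is the intersection of finitely many spaces $W(\xi_i(y))$, with $\xi_i(y)\in Z^y\cap U$ analytic in $y$. So $V'$ is analytic near $y_*$.

Choose $x_*\in Z^{y_*}\cap U$. Take analytic local sections $\tilde a$ of $W^\perp$ and $\tilde b$ of $V'$ with $\tilde a(x_*)=a(x_*)$ and $\tilde b(y_*)=b(y_*)$. Then $\langle\tilde a,\tilde b\rangle$ vanishes on $Z$ near $(x_*,y_*)$.

The section $\tilde a-a$ of $W^\perp$ vanishes at $x_*$, so its first derivatives there lie in $W(x_*)^\perp$. Consequently $d_x\langle\tilde a,\tilde b\rangle=d_x\langle a,b\rangle\neq0$ at $(x_*,y_*)$. ■

### A.3. A proof of Corollary 18

One direction is immediate. For the other, assume that all definable classes are geometric. We show by induction on $n$ that every definable subset of $\mathbb R^n$ is semialgebraic. The case $n=1$ is o-minimality.

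For $n\geq2$, cell decomposition reduces the problem to showing that each definable function $\phi$ on a subset of $\mathbb R^{n-1}$ is semialgebraic. A definable part of the domain of dimension less than $n-1$ is a finite union of cells that project injectively to $\mathbb R^{n-2}$. On such a part the induction hypothesis applies, so we may discard it.

Up to a nowhere dense set, the domain is a finite union of connected open sets on which $\phi$ is analytic. Apply Corollary 17 to the region below the graph of $\phi$, once for each of these sets, and multiply the resulting polynomials. We obtain $P\ne0$ with $P(w,\phi(w))=0$ outside a definable set of smaller dimension.

Discard this set, together with the set of $w$ for which $P(w,\cdot)\equiv0$. For each $i$, the set of remaining $w$ at which $\phi(w)$ is the $i$-th real root of $P(w,\cdot)$ is a definable subset of $\mathbb R^{n-1}$. It is semialgebraic by induction. Hence $\phi$ is semialgebraic. ■
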